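# Trellis: Minimax-Optimal Instrumental Variable Synthesis Without Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) synthesis treats $m$ weak, correlated and possibly invalid IV candidates as noisy views of one latent IV. Its central task is to estimate the accuracy of each candidate. For the Ivy method, Kuang et al. (2020) bound the Euclidean error by a quantity of order at least $m^2/(R\sqrt n)$, where $n$ is the sample size and $R$ is the smallest correlation between valid candidates. Their proof requires exact recovery of the dependency graph. We show that, when valid candidates form unknown cliques of size at most $k$, the minimax mean squared error has order
$$\frac1n\Big(m+\frac kR+\frac{k^3}{m^2R^2}\Big).$$
A polynomial-time method, Trellis, attains this rate. It needs no incoherence condition and no lower bound on the strength of dependencies. It tolerates any minority of mutually dependent invalid candidates, and for fixed $R$ its sample size requirement is logarithmic in $m$. It also yields a Wald estimate of the causal effect with mean squared error $O(1/n)$, uniformly in $m$.

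## 1 Introduction

An instrumental variable lets one estimate the effect of a risk factor $x$ on an outcome $y$ despite hidden confounding. In Mendelian randomization the available instruments are genetic variants, which are numerous, weak, correlated and sometimes invalid. Kuang et al. (2020) model such candidates $w_1,\dots,w_m$ as noisy views of a latent IV $z$. Their method, Ivy, estimates the accuracies $\mu_i=\mathbb E[w_iz]$ and uses them to build a summary IV.

Their main theorem assumes a transversality (incoherence) condition and $n>c_1d^2m$ samples, where $d$ is the largest dependency degree. It states that, with probability at least $1-1/m$,
$$\mathbb E\|\hat\mu-\mu\|\le \frac{16m^{5/2}}{R}\,\|M^\dagger\|\sqrt{\frac{2\pi}{n}}.\tag{1}$$
Here $M$ is the incidence matrix of the conditionally independent pairs. Each column of $M$ has fewer than $m$ ones, so $\|M^\dagger\|\ge m^{-1/2}$ and the bound is at least $m^2/(R\sqrt n)$. The constant $c_1$ diverges as the weakest dependency tends to zero, because the proof first recovers the graph. Better dependence on $m$ is known for conditionally independent candidates and for certain known graphs (Bonald and Combes, 2017; Fu et al., 2020). Appendix A reviews these results.

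We determine the optimal rate when both the graph and the valid set are unknown.

- We give an estimator with mean squared error $O\big((m+k/R+k^3/(m^2R^2))/n\big)$, where $k=d+1$ (Theorem 1). Up to a universal constant, this improves (1) by a factor of at least $m^{3/2}$, under weaker assumptions.
- We prove a matching lower bound, which holds even if the graph is known and all candidates are valid (Theorem 2). Thus unknown structure costs only a constant factor. We also show that our sample size requirement cannot in general be lowered by more than a logarithmic factor.
- We bound the mean squared error of the resulting Wald estimate by $O\big((1/R+k/(mR^2))/n\big)$ (Theorem 3). The corresponding bound of Kuang et al. has order $m^{5/2}/(R\sqrt n)$.

## 2 Background

### 2.1 IV Synthesis

Let $V\subseteq[m]$ index the valid candidates. Kuang et al. use the Ising model
$$P(w,z)\propto\exp\Big(\theta_zz+\sum_{i\in V}\theta_iw_iz+\sum_{(i,j)\in E\cup E'}\theta_{ij}w_iw_j\Big)\tag{2}$$
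on $\{\pm1\}^{m+1}$. The graph $E$ is a disjoint union of cliques in $V$, and $E'$ joins invalid candidates only.

Put $O=\mathbb E[ww^\top]$. Valid candidates in different cliques satisfy $O_{ij}=\mu_i\mu_j$. Three candidates from different cliques therefore satisfy the *triplet identity*
$$O_{ij}O_{il}=\mu_i^2\,O_{jl}.$$
The difficulty is that we do not know which triplets obey this identity. Moreover, when candidates are weak, the correlations in it can be smaller than their sampling errors.

### 2.2 Effect Estimation

The target of the estimation phase is the Wald ratio $\alpha^*=\beta_{zy}/\beta_{zx}$. Here $\beta_{zx}$ and $\beta_{zy}$ are the population slopes in the logistic regressions of $x,y\in\{\pm1\}$ on $z$. The slope $\beta_{zx}$ is half the log odds ratio of the table
$$P(z=s,\,x=s')=\tfrac14\big(1+s\,\mathbb Ez+s'\,\mathbb Ex+ss'\,\mathbb E[zx]\big),\tag{3}$$
and likewise for $y$.

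## 3 IV Synthesis With Trellis

### 3.1 Problem Setup

We observe $n$ independent copies of $w\in\{\pm1\}^m$ and estimate $\mu=\mathbb E[wz]$.

**Notation.** We write $p=|V|$ and $a_i=w_iz$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants that may change from line to line.

**Inputs and Outputs.** Trellis takes the data, an upper bound $k$ on the clique size, and a failure probability $\delta$. It returns a set $\hat V$ and a vector $\hat\mu\in[-1,1]^m$ supported on $\hat V$.

### 3.2 Assumptions

Fix $1\le k\le m$ and $0<R\le\gamma\le\sqrt R$. Let $\mathcal P=\mathcal P(m,k,R,\gamma)$ be the class of laws of $(w,z)$ for which some set $V$, partitioned into cliques, satisfies the following.

- **(A1)** The variable $z$, the vector $w_{[m]\setminus V}$, and the vectors $a_B$ for the cliques $B$ are mutually independent. The law of $w_{[m]\setminus V}$ is invariant under a global sign change.
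- **(A2)** We have $p>m/2$, and every clique has at most $\min(k,\,0.49p)$ members.
- **(A3)** We have $|\mu_i|\ge\gamma$ on $V$, and $|\mu_i\mu_j|\ge R$ for $i,j$ in different cliques. More than half of the valid accuracies are positive.

The laws within cliques and among invalid candidates are otherwise arbitrary. The choice $\gamma=R$ imposes no extra restriction, and $\gamma$ affects only the required sample size.

This class contains the models covered by (1). Substituting $w_i=za_i$ for $i\in V$ factorizes (2), which gives (A1). Kuang et al. take all valid correlations to be at least $R>0$ and the average accuracy to be positive, which gives (A3). They assume a valid majority, and their transversality condition limits cliques to $\sqrt m/18$ members, which gives (A2). (In their notation, that condition implies $\mu(\Omega)\xi(T)\le1/18$, while $\mu(\Omega)$ is at least the largest clique size and $\xi(T)\ge m^{-1/2}$.)

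Three quantities govern our results:
$$\rho=\frac{k}{mR},\qquad n_0=\frac1{\gamma^2}+\frac{k}{mR^2},\qquad \psi^2=\frac1n\Big(m+\frac kR+\frac{k^3}{m^2R^2}\Big)=\frac{m+m\rho+k\rho^2}{n}.$$

### 3.3 Algorithmic Framework

Set $N=\lfloor m/(1000k)\rfloor$ and $L=\lceil C_1\log(m/\delta)\rceil$. We describe the main case $N\ge N_0$, where $C_1$ and $N_0$ are large universal constants. Appendix B.1 treats $N<N_0$.

Split the data into five parts of size $\lfloor n/5\rfloor$. Cut each of the first two parts into $L$ batches of size $b=\lfloor n/(5L)\rfloor$. Within a batch, regard each candidate as a column in $\mathbb R^b$, with inner product $\langle f,g\rangle=f^\top g/b$. A ratio with zero denominator is read as $0$. If any other operation is undefined, the output is $0$.

**Step 1: Identify the Valid Candidates.** In each batch of the first part, do the following.

1. Draw a uniformly random set $J\subseteq[m]$ of size $N$. For $l\in J$, let $\tilde w_l$ be whichever of the columns $\pm w_l$ has first entry $+1$.
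2. Let $\hat O_J=(\langle\tilde w_j,\tilde w_l\rangle)_{j,l\in J}$, $H=\hat O_J-I$ and $\vartheta=1+N/b$. Find a feasible $U$ whose value is within $1$ of the optimum of
$$\max\ \sum_{l\in J}\log\Big((HUH)_{ll}+\frac1b\Big)\quad\text{subject to}\quad U\succeq0,\quad \operatorname{tr}\big((\hat O_J+\vartheta I)U\big)\le1.\tag{4}$$
3. Draw a centered Gaussian vector $v$ with covariance $U$. Put $\zeta=\sum_{l\in J}v_l\tilde w_l$ and $f_i=\langle w_i,\zeta\rangle$ for all $i\in[m]$.

Join $i$ and $j$ if the average of $\operatorname{sgn}(f_if_j)$ over the batches exceeds $0.3$ in absolute value. Let $\hat V$ be the largest connected component.

The logarithm in (4) forces $\zeta$ to explain almost all candidates in $J$ nearly as well as any competitor does. A strongly correlated invalid group therefore cannot capture it. The program maximizes a concave function with polynomially bounded gradient, and can be solved in polynomial time.

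**Step 2: Compute a Pilot Estimate.** Let $i_0=\min\hat V$. For $i\in\hat V$, let $\pi_i$ be the median of $f_i/f_{i_0}$ over the batches of Step 1. In each batch of the second part, draw two lists $J_1,J_2$, each of $\ell=\lfloor\sqrt N\rfloor$ independent uniform elements of $\hat V$, and compute
$$T=\frac1{\ell^2}\sum_{j\in J_1,\,l\in J_2}\frac{\langle w_j,w_l\rangle}{\pi_j\pi_l}.$$
Set $\nu=\pm\pi\sqrt{\operatorname{median}(T)}$, with the sign that makes most entries positive.

**Step 3: Screen and Pool Triplets.** Order the pilot values as $\nu_{(1)}^2\ge\nu_{(2)}^2\ge\cdots$. Choose $r\in\{100k,\dots,|\hat V|\}$ to maximize $r\nu_{(r)}^2$. Let $A$ consist of the top $r$ candidates, and put $t=|\nu_{(r)}|$. Let $\hat Q,\hat Q',\hat Q''$ be the empirical versions of $Q_{jl}=O_{jl}/(\nu_j\nu_l)$ on the last three parts.

For $q\in\mathbb R^3$, let $\bar q$ be its projection onto $[1/4,4]^3$, and define
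$$h(q)=\bar q_1\bar q_2/\bar q_3,\qquad \operatorname{dev}(q,s)=|h(q)-s|+\|q-\bar q\|_1 .$$
For each $i\in\hat V$, do the following.

1. For all $(j,l)\in A^2$ put $\hat q_{jl}=(\hat Q_{ij},\hat Q_{il},\hat Q_{jl})$. Let $\tilde h$ be the median of the values $h(\hat q_{jl})$.
2. Retain the $\lceil r^2/2\rceil$ pairs with the smallest $\operatorname{dev}(\hat q_{jl},\tilde h)$. Let $W=(W_{jl})$ be the uniform probability weights on them.
3. Compute
$$\mathcal N=\sum_{j,l}W_{jl}\hat Q'_{ij}\hat Q''_{il},\qquad \mathcal D=\sum_{j,l}W_{jl}\hat Q'_{jl}.$$
Project $\mathcal N/\max(\mathcal D,1/4)$ onto $[1/4,4]$, and call its square root $\hat u_i$. Return $\hat\mu_i=\nu_i\hat u_i$, clipped to $[-1,1]$.

The screen may retain dependent triplets. We show that those it retains contribute no more bias than the unavoidable noise.

### 3.4 Theoretical Analysis

**Parameter Estimation Bound.**

**Theorem 1.** *Let the law of $(w,z)$ belong to $\mathcal P$, let $0<\delta\le1/2$, and suppose $n\ge Cn_0\log(m/\delta)$. There is an event $\mathcal A$ of probability at least $1-\delta$ on which $\hat V=V$, and*
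$$\mathbb E\big[\|\hat\mu-\mu\|^2\mathbf 1_{\mathcal A}\big]\le C\psi^2,\qquad \mathbb E\big[(\hat\mu_i-\mu_i)^2\mathbf 1_{\mathcal A}\big]\le\frac Cn\big(1+\rho+\mu_i^2\rho^2\big)\quad\text{for all }i.$$
*In particular, if $n\ge Cn_0\log(mn)$, the choice $\delta=1/n$ gives $\mathbb E\|\hat\mu-\mu\|^2\le C\psi^2$.*

**Remark.** We always have $\psi\le\sqrt{3m}/(R\sqrt n)$, which gives the factor $m^{3/2}$ over (1). With $\delta=1/m$, the theorem needs at most $CR^{-2}\log m$ samples. By comparison, (1) improves on the trivial bound $2\sqrt m$ only when $n\ge m^3/R^2$.

The gain is larger for weak candidates. Suppose $k$ is bounded and all valid accuracies have order $m^{-1/2}$. Then (1) has order at least $m^3/\sqrt n$, while Trellis has error $O(\sqrt{m/n})$ once $n\ge Cm\log m$. At that sample size, each correlation across cliques is far below its sampling error.

**Lower Bound.** Let $\mathfrak R=\inf_{\hat\mu}\sup_{\mathcal P}\mathbb E\|\hat\mu-\mu\|^2$, where the infimum is over all estimators based on $n$ samples of $w$.

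**Theorem 2.** *Let $m\ge5$ and $R\le1/100$.*

*(i) If $n\ge n_0$, then $\mathfrak R\ge c\psi^2$. This remains true over the Ising models (2) in $\mathcal P$ with a known graph and no invalid candidates.*

*(ii) If $m$ is odd, then $\mathfrak R\ge c\,m\,e^{-Cn\gamma^2}$ for every $n$, and $\mathfrak R\ge c\,mR$ for $n\le n_0$.*

**Remark.** Under these conditions, $\mathfrak R\asymp\psi^2$ whenever $n\ge Cn_0\log(mn)$. The rate has three regimes.

| Range of $R$ | Minimax risk | Limiting task |
|---|---|---|
| $R\ge k/m$ | $m/n$ | Estimating $m$ means, as if $z$ were observed |
| $(k/m)^2\le R\le k/m$ | $k/(nR)$ | Finding the direction of $\mu$ |
| $R\le(k/m)^2$ | $k^3/(nm^2R^2)$ | Finding the scale of one strong clique |

Every law in $\mathcal P$ has $\|\mu\|^2\ge mR/4$. Part (ii) thus says that for $n\le n_0$ the error is comparable to the whole signal of the weakest models. It also shows that the unconditional bound needs a logarithm in its sample size. Indeed, if $R=\gamma^2\ge k/m$, then $\psi^2\le3m/n$ and $n_0\le 2/\gamma^2$, so $\mathfrak R\le C\psi^2$ forces $n/n_0\ge c\log n-C$.

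**Causal Effect Estimation Error.** As in Kuang et al., we take $\mathbb Ez$ to be known. We also assume $w_V\perp(x,y)\mid z$, as drawn in their causal diagrams. Finally, suppose that $|\beta_{zx}|$ and all cells of the two tables (3) are at least some known $\kappa>0$.

Compute $\hat\mu$ with $\delta=1/n$. On $n$ further samples, form the real-valued summary $\hat z=\hat\mu^\top w/\|\hat\mu\|^2$. Insert the sample means of $x,y,\hat zx,\hat zy$ into the tables (3), and clip the cells to $[\kappa,1]$. Compute the two slopes, move $\hat\beta_{zx}$ to a nearest point of $\{|\beta|\ge\kappa\}$, and set $\hat\alpha=\hat\beta_{zy}/\hat\beta_{zx}$.

**Theorem 3.** *Under these assumptions and (A1)–(A3), if $n\ge Cn_0\log(mn)$, then*
$$\mathbb E(\hat\alpha-\alpha^*)^2\le\frac{C_\kappa}{n}\Big(\frac1R+\frac{k}{mR^2}\Big),$$
*where $C_\kappa$ depends only on $\kappa$.*

## 4 Conclusion

The accuracies of IV candidates can be estimated at the minimax rate, in polynomial time, without recovering their dependency graph. Our contribution is theoretical: the universal constants are large, and we report no experiments. We leave open adaptation to an unknown $k$ and the exact risk below $Cn_0\log(mn)$ samples.

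## References

- T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. *NeurIPS*, 2017.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- M. Chen, B. Cohen-Wang, S. Mussmann, F. Sala and C. Ré. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. *AISTATS*, 2021.
- L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
- D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian and C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020.
- A. Jaffe, E. Fetaya, B. Nadler, T. Jiang and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. *AISTATS*, 2016.
- M. Joglekar, H. Garcia-Molina and A. Parameswaran. Evaluating the crowd with confidence. *KDD*, 2013.
- F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.
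- Z. Kuang, F. Sala, N. Sohoni, S. Wu, A. Córdova-Palomera, J. Dunnmon, J. Priest and C. Ré. Ivy: Instrumental variable synthesis for causal inference. arXiv:2004.05316, 2020.
- Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*, 2020.
- P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- P. Varma, F. Sala, A. He, A. Ratner and C. Ré. Learning dependency structures for weak supervision models. *ICML*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Zhang, T. Cai and Y. Wu. Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics*, 2022.

# Appendix

Appendix A compares our results with earlier work. Appendix B completes the algorithm and proves the three theorems.

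## A Related Work

### A.1 Overview

**Known structure.** Triplet estimators appear in Joglekar et al. (2013), Bonald and Combes (2017) and Fu et al. (2020). Bonald and Combes prove minimax bounds in the supremum norm for conditionally independent workers. The rescaling construction in our lower bound extends their example with three informative workers. Fu et al. prove a lower bound of order $\sqrt{m/n}$ and attain it for conditionally independent sources with accuracies bounded away from zero.

Zhang et al. (2022) find the minimax rate for an incoherent principal subspace under independent heteroskedastic noise. Their rate is the analogue of our first two terms when $k=1$.

**Unknown structure.** Ivy relies on Varma et al. (2019), who recover the graph by robust PCA. Under effective rank conditions their sample size can be logarithmic in $m$, but it still depends on the weakest edge and requires transversality. Jaffe et al. (2016) detect groups of dependent classifiers from $2\times2$ minors, with guarantees for the population covariance. Ma and Olshevsky (2020) recover rank-one matrices with corrupted entries.

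Chen et al. (2021) show that medians of triplet estimates remove asymptotic bias in a model where each source depends on at most one other. Our $\tilde h$ is a clipped version of their median. We use it only for screening.

**Other ingredients.** The objective in (4) is the proportional fairness criterion (Kelly, 1997). Diagonal deletion is used by Florescu and Perkins (2016). Convex programs that cannot ignore a hidden set of inliers are familiar from list-decodable learning (Charikar et al., 2017; Raghavendra and Yau, 2020). Sample splitting, Gaussian rounding and medians over batches are standard.

### A.2 Method Comparison

The table gives bounds on $\|\hat\mu-\mu\|$ in our notation, omitting constants. The first row is converted from the supremum norm.

| Method | Dependencies | Dependent invalid candidates | Error bound |
|---|---|---|---|
| Bonald and Combes | None | No | $R^{-1}\sqrt{m\log m/n}$ |
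| Fu et al. | None | No | $\gamma^{-5}\sqrt{m/n}$ |
| Fu et al. | Known small cliques | No | $\gamma^{-5}m/\sqrt n$ |
| Ivy | Unknown but detectable, $k=O(\sqrt m)$ | Any minority | at least $m^2/(R\sqrt n)$ |
| Trellis | Unknown, of any strength, up to $0.49p$ per clique | Any minority | $\sqrt{(m+k/R+k^3/(m^2R^2))/n}$ |

## B Extended Theoretical Results

We use two facts throughout. First, $\operatorname{Cov}(a_V)$ is block diagonal and each block has trace at most $k$. Hence
$$\operatorname{Cov}(a_V)\preceq kI,\qquad O_{VV}\preceq\mu_V\mu_V^\top+kI.\tag{5}$$
Second, by (A3), all valid candidates with $\mu_i^2<R$ lie in one clique. In particular, $\|\mu\|^2\ge0.51pR\ge mR/4$.

### B.1 Additional Algorithm Details

Suppose $N<N_0$, so that $k\ge cm$. Let $\hat O$ be the empirical version of $O$ on the whole sample. Let $\hat V$ be the largest component of the graph with edges $|\hat O_{ij}|\ge R/2$.

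For $S\subseteq\hat V$, define $\operatorname{Fit}(S)$ as follows. Each triple of distinct $j_1,j_2,j_3\in S$ proposes a vector $\nu\in\mathbb R^S$, given by
$$\nu_{j_1}=\Big|\frac{\hat O_{j_1j_2}\hat O_{j_1j_3}}{\hat O_{j_2j_3}}\Big|^{1/2},\qquad \nu_{j_s}=\frac{\hat O_{j_1j_s}}{\nu_{j_1}}\ \ (s=2,3),\qquad \nu_l=\operatorname*{median}_{s=1,2,3}\frac{\hat O_{lj_s}}{\nu_{j_s}}\ \ \text{for other }l.$$
The *score* of a proposal is the least $\tau\ge0$ for which the graph on $S$ with edges $|\hat O_{jl}-\nu_j\nu_l|>\tau|\hat O_{jl}|$ has all components smaller than $|S|/2$. The score is infinite if there is no such $\tau$. The routine returns a proposal of least score.

Fix a large universal constant $q_0$. For each $i\in\hat V$, draw $L$ independent uniform subsets of $\hat V$ that contain $i$ and have size $\min(q_0,|\hat V|)$. Let $|\hat\mu_i|$ be the median of $|\operatorname{Fit}(S)_i|$ over these subsets, capped at $1$. Take the signs from $\pm\operatorname{Fit}(\hat V)$, oriented so that most are positive.

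### B.2 Proof of Theorem 1

Lemmas 1–4 treat the case $N\ge N_0$, and Lemma 5 treats the other case. By enlarging the constant in the sample size condition, we may make $b/n_0$ exceed any given universal constant. We begin with a standard estimate (see Vershynin, 2018, Chapter 4).

**Lemma 1.** *Let $X$ have $b$ rows, at most $N$ columns, and independent centered entries in $[-2,2]$. Let $P$ be a fixed orthogonal projection of rank at most $N$. With probability at least $0.99$,*
$$\|X^\top X-\mathbb EX^\top X\|\le C(\sqrt{bN}+N),\qquad\|PX\|\le C\sqrt N.$$

*Proof.* Fix unit vectors $v$ and $v'$, with $v'$ in the range of $P$. By Hoeffding's lemma, $v'^\top Xv$ and the $b$ independent coordinates of $Xv$ are sub-Gaussian with a universal constant. Hence $|v'^\top Xv|\le C\sqrt N$ and, by Bernstein's inequality, $\big|\|Xv\|^2-\mathbb E\|Xv\|^2\big|\le C(\sqrt{bN}+N)$. For large $C$, each bound fails with probability at most $81^{-N}/200$. Take a union bound over $1/4$-nets of the two unit spheres. These have at most $9^N$ points each and determine both norms within a factor of $2$. ∎

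The next lemma shows that one batch estimates a valid accuracy up to a scalar common to all candidates.

**Lemma 2.** *Fix $i\in V$ and a batch of Step 1, and put $\omega=\langle z,\zeta\rangle$. With probability at least $0.9$, we have $\omega\ne0$ and $|f_i/(\mu_i\omega)-1|\le0.01$.*

*Proof.* Changing column signs conjugates (4) by a diagonal sign matrix. We may therefore write $U$, $H$ and $v$ in terms of the original columns. Let $\|\cdot\|_b$ be the norm of $\langle\cdot,\cdot\rangle$. For $v\in\mathbb R^J$, define
$$\zeta(v)=\sum_{l\in J}v_lw_l,\qquad \omega(v)=\langle z,\zeta(v)\rangle,\qquad [v]^2=\|\zeta(v)\|_b^2+\vartheta\|v\|^2 .$$
The constraint in (4) says that the Gaussian vector $v$ satisfies $\mathbb E_v[v]^2\le1$.

*The random subset.* Let $G$ be the set of valid members of $J$ whose clique contains no other member of $J$. The clique of $i$ meets $J$ with probability at most $Nk/m\le0.001$. Similarly, $\mathbb E|(J\cap V)\setminus G|\le N/1000$, so this set has more than $N/10$ elements with probability at most $0.01$. Chebyshev's inequality gives $P(|J\cap V|<0.45N)\le100/N\le0.01$.

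We therefore fix a set $J$ that misses the clique of $i$ and has $|G|\ge N/3$. Put $\lambda=\|\mu_G\|^2$ and $\phi^2=\lambda/(1+\lambda)$. Every $l\in V$ shares a clique with at most one member of $G$, so
$$\mu_l^2\phi^2\ge\tfrac12\min(\mu_l^2,\mu_l^2\lambda)\ge\tfrac12\min\big(\gamma^2,(|G|-1)R^2\big)\ge c/n_0.\tag{6}$$
Also, $\max_{l\in G}\mu_l^2\le\min(1,\lambda)\le2\phi^2$ and $\vartheta\le1+N\gamma^2\le1+3\lambda$.

*A uniform expansion.* Condition on the column $z$ and the columns in $J\setminus G$. Let $X$ have columns $w_l-\mu_lz$ for $l\in G$. By (A1), its entries are independent and centered, with variance $1-\mu_l^2$ in column $l$. Let $Y$ be the now fixed matrix with columns $\mu_lz$ for $l\in G$ and $w_l$ for $l\in J\setminus G$. Then $\zeta(v)=Yv+Xv_G$. For $l\in G$,
$$(Hv)_l=\langle w_l,\zeta(v)\rangle-v_l=\mu_l\omega(v)-\mu_l^2v_l+(\Xi v)_l,$$
where
$$\Xi v=\tfrac1bX^\top Yv+\tfrac1b\big(X^\top X-\mathbb EX^\top X\big)v_G .$$

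Work on the event of Lemma 1, with $P$ the projection onto the range of $Y$. There $\|X\|^2\le Cb\vartheta$, so $\|Yv\|_b\le\|\zeta(v)\|_b+C\sqrt\vartheta\|v\|\le C[v]$. It follows that $\|\Xi v\|\le C\sqrt{N/b}\,[v]$ for all $v$. Define the remainder $r_l(v)=(Hv)_l/\mu_l-\omega(v)$. By (6),
$$\frac1N\sum_{l\in G}r_l(v)^2\le\epsilon\phi^2[v]^2\quad\text{for all }v,\qquad \max_{l\in G}\frac1{b\mu_l^2}\le\epsilon\phi^2,\tag{7}$$
where $\epsilon=4/N+Cn_0/b$ can be made smaller than any given universal constant.

*A comparison point.* Let $v^\circ$ equal $\mu$ on $G$ and zero elsewhere. Then $\zeta(v^\circ)=\lambda z+X\mu_G$, so
$$[v^\circ]^2\le C(\lambda^2+\vartheta\lambda)\le C\lambda(1+\lambda).$$
The variable $\omega(v^\circ)$ has mean $\lambda$ and variance at most $\lambda/b$. Since $b\lambda\ge b\gamma^2$ is large, $\omega(v^\circ)\ge\lambda/2$ outside an event of probability $0.01$. Thus $v^*=v^\circ/[v^\circ]$ satisfies $\omega(v^*)\ge c_*\phi$ for a universal $c_*>0$, and $U^*=v^*v^{*\top}$ is feasible.

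*Using near-optimality.* Write $F_l(U)=(HUH)_{ll}+1/b$. Comparing $U$ with the feasible point $(U+U^*)/2$ gives
$$\sum_{l\in J}\log\Big(1+\frac{F_l(U^*)}{F_l(U)}\Big)\le N\log2+1\le N.$$
So $F_l(U)\ge e^{-20}F_l(U^*)$ for all but $N/20$ indices. By (7), each of the bounds $r_l(v^*)^2\le20\epsilon\phi^2$ and $\mathbb E_vr_l(v)^2\le20\epsilon\phi^2$ also fails for at most $N/20$ indices in $G$. Since $|G|\ge N/3$, some $l\in G$ satisfies all three bounds. For this $l$,
$$e^{-20}\big(c_*-\sqrt{20\epsilon}\big)^2\phi^2\le\frac{F_l(U)}{\mu_l^2}\le2\,\mathbb E_v\omega(v)^2+41\epsilon\phi^2.$$
For small enough $\epsilon$, this gives $\mathbb E_v\omega(v)^2\ge c\phi^2$. Given the columns, $\omega(v)$ is a centered Gaussian. Hence $|\omega|\ge c\phi$ outside an event of probability $0.01$.

*Candidate $i$.* We have $f_i-\mu_i\omega=\langle w_i-\mu_iz,\zeta\rangle$. The clique of $i$ misses $J$, so this variable has second moment at most $\mathbb E\|\zeta\|_b^2/b\le1/b$. Its absolute value is therefore at most $10/\sqrt b$ outside an event of probability $0.01$. On the other hand, (6) gives $|\mu_i\omega|\ge c/\sqrt{n_0}$. The conclusion follows for large $b/n_0$. The excluded events have total probability below $0.1$. ∎

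**Lemma 3.** *With probability at least $1-\delta$, we have $\hat V=V$ and $\mu_i/\nu_i\in[1/2,2]$ for all $i\in V$.*

*Proof.* For $i,j\in V$, Lemma 2 gives $\operatorname{sgn}(f_if_j)=\operatorname{sgn}(\mu_i\mu_j)$ with probability at least $0.8$. Hence $|\mathbb E\operatorname{sgn}(f_if_j)|\ge0.6$.

Now let $i\in V$ and $j\notin V$. Negating all invalid columns preserves the law of the batch, by (A1). It leaves the columns $\tilde w_l$ unchanged, and hence also $\zeta$ and $f_i$, but it negates $f_j$. Thus $\mathbb E\operatorname{sgn}(f_if_j)=0$, whatever the dependence among invalid candidates.

By Hoeffding's inequality, outside an event of probability $Cm^2e^{-cL}$, the set $V$ is a component of the graph in Step 1. It is the largest component because $p>m/2$. Lemma 2 and the same inequality show that, with the same bound on the failure probability,
$$\pi_i\mu_{i_0}/\mu_i\in[0.97,1.03]\quad\text{for all }i\in V.$$

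Condition on these conclusions and consider a batch of Step 2. With probability at least $1-2\ell^2k/p\ge0.99$, the $2\ell$ indices lie in distinct cliques. Given such indices, $T$ is a mean of $b$ copies of $Z_1Z_2$, where the variables $Z_s=\ell^{-1}\sum_{j\in J_s}a_j/\pi_j$ are independent. They satisfy
$$\mathbb EZ_s/\mu_{i_0}\in[0.96,1.04],\qquad \operatorname{Var}Z_s\le C\mu_{i_0}^2\,\ell^{-2}\sum_{j\in J_s}\mu_j^{-2}.$$
By (A3),
$$\operatorname{Var}(Z_1Z_2)\le C\mu_{i_0}^4\Big(\frac1{\ell^2R^2}+\frac1{\gamma^2}\Big)\le C\mu_{i_0}^4n_0 .$$
Chebyshev's inequality gives $T/\mu_{i_0}^2\in[0.8,1.2]$ with probability at least $0.9$. The median lies in this interval outside an event of probability $e^{-cL}$. This proves the claim up to a global sign, which (A3) fixes. For large $C_1$, the total failure probability is at most $\delta$. ∎

**Lemma 4.** *Condition on an outcome of Steps 1 and 2 for which the conclusion of Lemma 3 holds. Put $\rho_A=k/(rt^2)$. For every $i\in V$,*
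$$\mathbb E(\hat\mu_i-\mu_i)^2\le\frac Cn\big(1+\rho_A+\nu_i^2\rho_A^2\big).$$

*Proof.* Put $u_j=\mu_j/\nu_j\in[1/2,2]$, and define
$$\varepsilon^2=\frac1n\Big(\frac{1+\rho_A}{\nu_i^2}+\rho_A^2\Big),\qquad\sigma=\frac1{\sqrt n}\Big(\frac1{|\nu_i|t}+\frac1{t^2}\Big).$$
It suffices to prove $\|\hat u_i-u_i\|_{L^2}\le C\varepsilon$. Both numbers lie in $[1/2,2]$, so we may assume $\varepsilon\le1$. Since $k/(rt)\le\sqrt{\rho_A}$,
$$k\sigma/r\le2\varepsilon\le2.\tag{8}$$

Call $(j,l)\in A^2$ *clean* if $i,j,l$ lie in three different cliques, and *dirty* otherwise. At most $3kr\le0.03r^2$ pairs are dirty. Put $q_{jl}=(Q_{ij},Q_{il},Q_{jl})$. A clean pair has $q_{jl}=(u_iu_j,u_iu_l,u_ju_l)$, so $\operatorname{dev}(q_{jl},u_i^2)=0$.

*Screening.* Let $\xi_{jl}=\|\hat q_{jl}-q_{jl}\|_1$, and let $\bar\xi$ be its average over $A^2$. The fourth moment bound for means of bounded variables gives $\|\xi_{jl}\|_{L^4}\le C\sigma$. The same bound holds for $\bar\xi$.

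By Markov's inequality for the average over pairs, at least $0.72r^2$ pairs are clean and have $\xi_{jl}\le4\bar\xi$. The functions $h$ and $\operatorname{dev}$ are Lipschitz with universal constants. Hence $|\tilde h-u_i^2|\le C\bar\xi$, and these pairs satisfy $\operatorname{dev}(\hat q_{jl},\tilde h)\le C\bar\xi$. Every retained pair then satisfies the last bound too. Applying the Lipschitz property again, every retained pair satisfies
$$\operatorname{dev}(q_{jl},u_i^2)\le d_{jl}:=C(\bar\xi+\xi_{jl}),\qquad\text{where }\|d_{jl}\|_{L^4}\le C\sigma.\tag{9}$$

*Bias.* Given $W$, the means of $\mathcal N$ and $\mathcal D$ are $\mathcal N_0=\sum W_{jl}Q_{ij}Q_{il}$ and $\mathcal D_0=\sum W_{jl}Q_{jl}$. Expanding around $\bar q$ shows that every $q\in\mathbb R^3$ satisfies
$$|q_1q_2-u_i^2q_3|\le4\operatorname{dev}(q,u_i^2)+|q_1-\bar q_1|\,|q_2-\bar q_2| .$$
For $q=q_{jl}$, the last product vanishes unless both $j$ and $l$ lie in the clique $B_i$ of $i$. Since $W_{jl}\le2/r^2$,
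$$|\mathcal N_0-u_i^2\mathcal D_0|\le\frac8{r^2}\sum_{\text{dirty}}d_{jl}+\frac2{r^2}\sum_{j,l\in A\cap B_i}d_{jl}^2 .$$
Clean pairs have $Q_{jl}\ge1/4$, and retained dirty pairs have $Q_{jl}\ge1/4-d_{jl}$. Hence
$$(1/4-\mathcal D_0)_+\le\frac2{r^2}\sum_{\text{dirty}}d_{jl}.$$
By (8) and (9), both right-hand sides have $L^2$ norm at most $C\big(k\sigma/r+(k\sigma/r)^2\big)\le C\varepsilon$.

*Noise in the numerator.* The vectors $(\hat Q'_{ij})_{j\in A}$ and $(\hat Q''_{ij})_{j\in A}$ are independent of each other and of $W$. They have mean $g=(Q_{ij})_{j\in A}$ and a common covariance $\Sigma$. Since $w_i^2=1$, we have $\Sigma\preceq CQ_{AA}/(n\nu_i^2)$. By (5),
$$\|\Sigma\|\le\frac{C(4r+k/t^2)}{n\nu_i^2}\le Cr\varepsilon^2 .$$
By (9),
$$|(Wg)_j|\le\frac2{r^2}\Big(4r+\sum_{l\in A\cap B_i}d_{jl}\Big).$$
Together with (8), this gives $\mathbb E\|Wg\|^2\le C/r$. The same bound holds for $W^\top g$, and $\|W\|_F^2\le2/r^2$. Expanding the bilinear form $\mathcal N$ into its three uncorrelated centered terms yields
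$$\mathbb E(\mathcal N-\mathcal N_0)^2\le\|\Sigma\|\,\mathbb E\big(\|Wg\|^2+\|W^\top g\|^2\big)+\frac{2\|\Sigma\|^2}{r^2}\le C\varepsilon^2 .$$

*Noise in the denominator.* Condition on $W$, and let $\Gamma$ be the symmetric part of the matrix $(W_{jl}/(\nu_j\nu_l))$. Then $\mathcal D$ is a sample mean of
$$a_A^\top\Gamma a_A=\mu_A^\top\Gamma\mu_A+2(\Gamma\mu_A)^\top e+e^\top\Gamma e,\qquad e=a_A-\mu_A.$$
Each entry of $\Gamma\mu_A$ is at most $4/(rt)$ in absolute value. By (5), the linear term has variance at most $C\rho_A$.

The quadratic term splits into terms $e_B^\top\Gamma_{BB'}e_{B'}$, indexed by unordered pairs of cliques restricted to $A$, with $B=B'$ allowed. These terms are uncorrelated, because the vectors $e_B$ are independent and centered. Each is at most $4k\|\Gamma_{BB'}\|_F$ in absolute value. So the quadratic term has variance at most $Ck^2\|\Gamma\|_F^2\le C\rho_A^2$. As $|\nu_i|\le2$, we obtain $\mathbb E(\mathcal D-\mathcal D_0)^2\le C\varepsilon^2$.

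*Combining the bounds.* We have
$$|\hat u_i-u_i|\le|\hat u_i^2-u_i^2|\le4\,|\mathcal N-u_i^2\mathcal D|+16\,(1/4-\mathcal D)_+ .$$
By the bias bound and the two noise bounds, the right side has $L^2$ norm at most $C\varepsilon$. ∎

For the case $N<N_0$, call $S\subseteq V$ *balanced* if every clique contains fewer than $|S|/2$ of its elements. Put $\epsilon_S=\max_{j,l\in S}|\hat O_{jl}-O_{jl}|/R$.

**Lemma 5.** *There is a universal $c_2\in(0,1/2)$ with the following property. If $S$ is balanced and $\epsilon_S\le c_2$, then for one sign $s$ we have $|s\operatorname{Fit}(S)_j/\mu_j-1|\le C\epsilon_S$ for all $j\in S$.*

*Proof.* A balanced set meets at least three cliques. Take a triple from three different cliques. Any other candidate shares a clique with at most one of its members, so two of the three ratios in its median are accurate. The proposal of this triple is therefore $\pm\mu_S$, up to entrywise relative error $O(\epsilon_S)$. Its score is $O(\epsilon_S)$, since at such a threshold all edges lie within cliques.

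The returned proposal $\nu$ thus also has score $O(\epsilon_S)$. Consider the components of the graph that defines its score, and put $\chi_j=\nu_j/\mu_j$. If $j$ and $l$ lie in different cliques and in different components, then
$$\chi_j\chi_l=1+O(\epsilon_S).\tag{10}$$

Form a bipartite multigraph whose two vertex classes are the cliques and the components. Each $j\in S$ is an edge joining its clique to its component. The maximum degree $\Delta$ is less than $|S|/2$. By König's edge-coloring theorem, the edges split into $\Delta$ matchings, so some matching has three edges. These three satisfy (10) pairwise, and hence have $\chi_j=s+O(\epsilon_S)$ for a common sign $s$. Every other edge is disjoint from at least one of the three, so (10) extends the conclusion to all of $S$. ∎

*Proof of Theorem 1.* Suppose first that $N\ge N_0$, and let $\mathcal A$ be the event of Lemma 3. On $\mathcal A$, invalid coordinates have no error. At least $p-k\ge\max(m/4,100k)$ valid candidates have $\nu_i^2\ge R/4$. The choice of $r$ therefore gives $rt^2\ge mR/16$, that is, $\rho_A\le16\rho$. Lemma 4 now gives the coordinatewise bound.

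The choice of $r$ also gives $100k\,\nu_i^2\le rt^2$ for every $i$ outside the top $100k$. Hence
$$\sum_{i\in V}\nu_i^2\rho_A^2\le400k\rho_A^2+m\rho_A/100 .$$
Summing Lemma 4 over $V$ bounds the total error by $C(m+m\rho+k\rho^2)/n=C\psi^2$.

Suppose next that $N<N_0$. Then $k\ge cm$, $\rho\ge c/R$ and $n_0\ge c/R^2$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all entries of $\hat O-O$ are at most $c_2R$ in absolute value. Since $O_{ij}=0$ between valid and invalid candidates, this event gives $\hat V=V$. Lemma 5 with $S=V$ shows that all signs are correct, after decreasing $c_2$ if necessary.

On this event the random subsets coincide with subsets of $V$ drawn independently of the data. If $p\le q_0$, they all equal $V$ and are balanced. Otherwise, each count $|B\cap S|$ has mean at most $1+0.49q_0$, and the variances of these counts sum to at most $q_0$. By Chebyshev's inequality, $S$ is unbalanced with probability at most $q_0/(0.01q_0-1)^2\le0.1$. So with probability at least $1-\delta/2$, at least three quarters of the $L$ subsets are balanced for every $i$. Let $\mathcal A$ be the intersection of the two events.

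Let $\bar\epsilon_i$ be the average of $\epsilon_S$ over the subsets drawn for $i$. On $\mathcal A$, a fraction at least $3/4-1/5>1/2$ of them are balanced and have $\epsilon_S\le5\bar\epsilon_i$. Lemma 5 gives $|\hat\mu_i-\mu_i|\le C|\mu_i|\bar\epsilon_i$. Since $\mathbb E\bar\epsilon_i^2\le q_0^2/(nR^2)$,
$$\mathbb E\big[(\hat\mu_i-\mu_i)^2\mathbf 1_{\mathcal A}\big]\le C\mu_i^2\rho^2/n .$$
The sum over $i$ is at most $Ck\rho^2/n\le C\psi^2$.

In both cases, when $\delta=1/n$ the complement of $\mathcal A$ contributes at most $4m/n\le4\psi^2$. ∎

### B.3 Proof of Theorem 2

We use two standard bounds for squared Euclidean loss (Tsybakov, 2009, Theorems 2.2 and 2.12).

- *Two-point bound.* If two parameters are at distance $\Delta$ and their one-sample Kullback–Leibler (KL) divergence is at most $D$, the minimax risk is at least $c\Delta^2e^{-nD}$.
- *Assouad's lemma.* If the parameters form a $K$-dimensional cube of side $\Delta$ and neighbors have one-sample divergence at most $1/n$, the minimax risk is at least $cK\Delta^2$.

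We also use $\mathrm{KL}\le\chi^2$. For two random signs with means $s$ and $s'$, this gives $\mathrm{KL}\le(s-s')^2/(1-s'^2)$.

*Reduction to independent cliques.* Put $k'=\min(k,\lfloor m/3\rfloor)$ and $K=\lceil m/k'\rceil\asymp m/k$. Split $[m]$ into $K$ cliques whose sizes differ by at most one. Their sizes lie between $ck$ and $k'$. Let $z$ be uniform, and let all members of clique $j$ equal one variable of accuracy $s_j\in[2\sqrt R,1/2]$. These laws belong to $\mathcal P$. The data reduce to $K$ conditionally independent signs, which we again call $w_j$. The loss is at least $ck\|\hat s-s\|^2$, where $\hat s_j$ is the average of $\hat\mu$ over clique $j$.

Each such law is a limit of Ising models in $\mathcal P$ with this graph. To see this, give each member of clique $B_j$ the coefficient $\operatorname{artanh}(s_j)/|B_j|$, and let the couplings inside cliques tend to infinity. The sample space is finite and estimators may be clipped to $[-1,1]^m$. The risks therefore converge uniformly over estimators, and the lower bounds transfer to Ising models.

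*The first two terms.* Let $s_j\in\{2\sqrt R,\,2\sqrt R+\Delta\}$ with $\Delta\le\sqrt R$, so that $s_j\le0.3$. Changing $s_j$ affects only the conditional law of $w_j$ given the other signs. That law has mean $s_jg_j$, where
$$g_j=\mathbb E[z\mid w_{-j}]=\tanh\Big(\sum_{l\ne j}w_l\operatorname{artanh}s_l\Big).$$
Since $|\tanh u|\le\min(1,|u|)$,
$$\mathbb Eg_j^2\le\min\big(1,\,C(KR+K^2R^2)\big)\le C\min(1,KR).$$
Neighbors thus have divergence at most $C\Delta^2\min(1,KR)$. Take $\Delta^2=c\min\{R,\,(1+1/(KR))/n\}$. Assouad's lemma gives, for every $n$,
$$\mathfrak R\ge c\min\Big\{mR,\ \frac{m+k/R}{n}\Big\}.\tag{11}$$
If $n\ge n_0$, the second entry is the smaller one, because $\gamma^{-2}\ge1/R$.

*The third term.* If $K^2R>1$, then $k^3/(m^2R^2)\le Ck/R$, and (11) suffices. Otherwise put $g=2\sqrt R$ and consider
$$s(\tau)=\big(1/(2\tau),\ \tau g,\dots,\tau g\big),\qquad \tau\in\{1,1+\Delta\},\quad\Delta\le1.$$
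The density of $w$ with respect to the uniform measure is
$$f_\tau(w)=\frac12\sum_{z=\pm1}\prod_j\big(1+zs_j(\tau)w_j\big)=\sum_{|S|\text{ even}}\ \prod_{j\in S}s_j(\tau)w_j .$$
An even set $S$ is determined by $S\setminus\{1\}$. If the latter has $j$ elements, the coefficient of $S$ is $(\tau g)^j$ for even $j$, and $\tau^{j-1}g^j/2$ for odd $j$. It does not depend on $\tau$ when $j\le1$. For $j\ge2$ it changes by at most $\Delta(2g)^j$. By Parseval's identity,
$$\|f_{1+\Delta}-f_1\|_{L^2}^2\le\Delta^2\sum_{j\ge2}\frac{(4Kg^2)^j}{j!}\le C\Delta^2K^2R^2 .$$
Also $f_1\ge\frac12(1-g)^K\ge c$, since $g\le0.2$ and $Kg\le2$. The divergence is therefore at most $C\Delta^2K^2R^2$.

Take $\Delta^2=c/(nK^2R^2)$, which is at most $1$ when $n\ge n_0$. The first coordinates of the two parameters differ by at least $\Delta/4$. The two-point bound gives $\mathfrak R\ge ck\Delta^2\ge ck^3/(nm^2R^2)$. Together with (11), this proves (i).

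*Sample size.* Let $m$ be odd, and split $[m-1]$ into equal groups $S_1,S_2$. Let $z_1,z_2$ be independent uniform signs. The members of $S_j$ are independent noisy copies of $z_j$ with accuracy $1/2$. Under hypothesis $j\in\{1,2\}$, set $z=z_j$ and $V=S_j\cup\{m\}$, and let $w_m$ be a noisy copy of $z_j$ with accuracy $2\gamma$. Both laws lie in $\mathcal P$, with singleton cliques. Their accuracy vectors are at squared distance $(m-1)/4$.

The law of $w_1,\dots,w_{m-1}$ is the same under both hypotheses. Given these variables, $w_m$ has mean in $[-2\gamma,2\gamma]\subseteq[-0.2,0.2]$. The divergence is thus at most $C\gamma^2$, and the two-point bound gives $\mathfrak R\ge cme^{-Cn\gamma^2}$.

Finally, $n\le n_0$ implies $n\le2/\gamma^2$ or $n\le2k/(mR^2)$. In the first case the last bound gives $\mathfrak R\ge cmR$. In the second case (11) does. ∎

### B.4 Proof of Theorem 3

Let $\Delta$ be the sum of the absolute errors in the estimates of $\mathbb Ex$, $\mathbb Ey$, $\mathbb E[zx]$ and $\mathbb E[zy]$. Clipping does not increase the error of a cell, and the logarithm is Lipschitz on $[\kappa,1]$. Moving $\hat\beta_{zx}$ to $\{|\beta|\ge\kappa\}$ at most doubles its error. Hence
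$$|\hat\alpha-\alpha^*|\le C_\kappa\min(1,\Delta).$$

Put $\eta=\|\hat\mu-\mu\|/\|\mu\|$. Sum the coordinatewise bound of Theorem 1, and use $\|\mu\|^2\ge mR/4$ and $\rho\le1/R$. This gives
$$\mathbb E[\eta^2\mathbf 1_{\mathcal A}]\le\frac Cn\Big(\frac{1+\rho}{R}+\rho^2\Big)\le\frac{C(1+\rho)}{nR}.$$
The event $\mathcal A\cap\{\eta\le1/2\}$ therefore fails with probability at most $C(1+\rho)/(nR)$.

Condition on a first sample in this event. Then $\hat\mu$ is supported on $V$. Since $w_V\perp x\mid z$ and $\mathbb E[w_V\mid z]=\mu_Vz$,
$$\mathbb E[\hat zx]=\frac{\hat\mu^\top\mu}{\|\hat\mu\|^2}\,\mathbb E[zx],\qquad\Big|\frac{\hat\mu^\top\mu}{\|\hat\mu\|^2}-1\Big|\le2\eta .$$
The same holds for $y$. By (5), $\mathbb E\hat z^2\le4+k/\|\hat\mu\|^2\le4+16\rho$. The conditional mean of $\Delta^2$ is thus at most $C\big(\eta^2+(1+\rho)/n\big)$. Averaging over the first sample and adding the failure probability gives
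$$\mathbb E(\hat\alpha-\alpha^*)^2\le\frac{C_\kappa(1+\rho)}{nR}=\frac{C_\kappa}{n}\Big(\frac1R+\frac k{mR^2}\Big).\qquad∎$$
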